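# A Short Proof of the Shultz-Schnabel-Byrd Convergence Theorem for Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the three-part convergence theorem of Shultz, Schnabel, and Byrd for trust region algorithms, under its original hypotheses. The objective is twice continuously differentiable, bounded below, and has a bounded Hessian. The model Hessians are bounded, and the steps give sufficient model decrease. We show that the squared gradient norm minus a fixed multiple of the objective never decreases along the iterates. The gradient norms therefore have a limit, and the usual argument with exit indices or interlaced subsequences is not needed. One lemma on failed trial steps then shows that the limit is zero. With exact Hessians and the theorem's further conditions on the step, the same lemma gives the other two parts. Convergence to a limit point with positive definite Hessian is q-quadratic when the Hessian is Lipschitz continuous, and the Hessian is positive semi-definite at the limit of a convergent sequence of iterates.

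## 1. Introduction

This paper concerns trust region algorithms for the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is twice continuously differentiable. Shultz, Schnabel, and Byrd [1982, Theorem 2.2] analyze a general algorithm for (1.1), with $f$ bounded below and its Hessian bounded. Their theorem has three parts, each with its own conditions on the model and the step. Part I says that the gradients tend to zero. Part II gives q-quadratic convergence to a limit point where the Hessian is positive definite. Part III says that if the iterates converge, the Hessian at their limit is positive semi-definite.

Our purpose is to prove all three parts more simply. The main observation is that, under the hypotheses of Part I, there is a constant $C$ for which

$$\|\nabla f(x_k)\|^2-Cf(x_k)\quad\text{is nondecreasing in } k.$$

This takes one line to verify. Since $f(x_k)$ converges, it shows at once that the gradient norms cannot oscillate.

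Excluding oscillation is the longest step in the earlier proofs of Part I. Powell [1975] showed, for a class of trust region algorithms, that a subsequence of the gradients tends to zero. Convergence of the whole sequence goes back to Thomas [1975], and Sorensen [1982] treats second order conditions for a particular algorithm. The two standard proofs for the whole sequence both add up the progress made during an excursion of the iterates. Shultz, Schnabel, and Byrd, followed by Nocedal and Wright [2006, Theorem 4.6], track the iterates until they leave a ball. Conn, Gould, and Toint [2000, Theorem 6.4.6] track them between two interlaced subsequences. The recent general treatment of Rieussec and Bastin [2026a, Theorem 2.4] refers to these proofs for this step. Curtis, Lubberts, and Robinson [2018] avoid the step by tying the radius to the gradient norm, but their analysis does not cover the radius rules allowed here.

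We have not found the monotone quantity above in earlier work. The other ingredients are classical. Obtaining a limit from monotonicity up to a summable error is familiar from Robbins and Siegmund [1971] and Bertsekas and Tsitsiklis [2000]. Our lemma is a contrapositive form of the radius lemma of Shultz, Schnabel, and Byrd, and Fletcher [1980] also argues according to whether the radii have infimum zero. Part II uses a compressed version of the usual capture argument; see Conn, Gould, and Toint [2000, Chapter 6] and Rieussec and Bastin [2026b, Theorem 4.3].

Section 2 states the algorithm and the theorem and gives the complete proof, which uses only elementary calculus and linear algebra. Section 3 compares it with the earlier proofs.

Our notation is as follows:

- $\|\cdot\|$ denotes the Euclidean vector norm and the matrix norm it induces.
- $g(x)$ and $H(x)$ denote the gradient and Hessian of $f$.
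- $f_k$, $g_k$, and $H_k$ denote the values of $f$, $g$, and $H$ at the iterate $x_k$.
- $\lambda_1(B)$ denotes the least eigenvalue of a symmetric matrix $B$.

## 2. Convergence of the General Trust Region Algorithm

In this section we recall the setting of Shultz, Schnabel, and Byrd, keeping their numbering, and then prove their theorem.

A step selection strategy assigns to a vector $g$, a symmetric matrix $B$, and a radius $\Delta>0$ a step $p=p(g,B,\Delta)$ with $\|p\|\le\Delta$. As in the original proof, this bound applies to every trial radius, accepted or not. The reduction predicted by the quadratic model is

$$pred(g,B,\Delta)=-g^Tp-\tfrac12p^TBp .$$

At iteration $k$, with model Hessian $B_k$, we write

$$p_k(\Delta)=p(g_k,B_k,\Delta),\qquad pred_k(\Delta)=pred(g_k,B_k,\Delta),\qquad ared_k(\Delta)=f_k-f(x_k+p_k(\Delta)).$$

**Algorithm 2.1**

Fix $\gamma_1,\eta_1,\eta_2\in(0,1)$, $x_1\in R^n$, and $\Delta_0>0$. For $k=1,2,\ldots$:

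1) Choose a symmetric matrix $B_k$.

2) Choose $\Delta_k>0$ so that both of the following hold.

   a) $ared_k(\Delta_k)\ge\eta_1\,pred_k(\Delta_k)$.

   b) If $\Delta_k<\Delta_{k-1}$, then $ared_j(\delta)<\eta_2\,pred_j(\delta)$ for some iteration $j\in\{k-1,k\}$ and some radius $\delta\le\Delta_k/\gamma_1$.

3) Set $x_{k+1}=x_k+p_k(\Delta_k)$.

The tests in step 2) are usually written with the quotient $ared/pred$. Under Condition #1 below, $pred\ge0$, so the two forms agree whenever the quotient is defined.

The theorem refers to three conditions on the strategy. Each is required for all $g$, all symmetric $B$, and all $\Delta>0$, with fixed positive constants $\bar c_1,\sigma_1,\bar c_2$.

**Condition #1.** $pred(g,B,\Delta)\ge\bar c_1\|g\|\min(\Delta,\ \sigma_1\|g\|/\|B\|)$, where the minimum means $\Delta$ if $B=0$.

**Condition #2.** $pred(g,B,\Delta)\ge\bar c_2(-\lambda_1(B))\Delta^2$.

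**Condition #3.** $p(g,B,\Delta)=-B^{-1}g$ whenever $B$ is positive definite and $\|B^{-1}g\|\le\Delta$.

**Theorem 2.2** (Shultz, Schnabel, and Byrd)

*Assume that $f$ is twice continuously differentiable and bounded below, with $\|H(x)\|\le\beta_1$ on $R^n$. Let $\{x_k\}$ be an infinite sequence produced by Algorithm 2.1.*

*I. If Condition #1 holds and $\|B_k\|\le\beta_2$ for all $k$, then $g_k\to0$.*

*II. Assume Conditions #1 and #3, $B_k=H_k$ for all $k$, and that $H$ has Lipschitz constant $L$. If $\{x_k\}$ has a limit point $x_*$ at which $H(x_*)$ is positive definite, then $x_k\to x_*$ q-quadratically.*

*III. Assume Conditions #1 and #2, $B_k=H_k$ for all $k$, and that $H$ is uniformly continuous. If $x_k\to x_*$, then $H(x_*)$ is positive semi-definite.*

**Proof:**

The hypotheses of I hold in all three parts, so we may fix $\beta>0$ bounding every $\|H(x)\|$ and every $\|B_k\|$. With $c=\bar c_1\min(1,\sigma_1)/\beta$, Condition #1 gives

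$$pred_k(\Delta)\ge c\,\|g_k\|\min(\beta\Delta,\|g_k\|)\qquad\text{for all } k \text{ and all } \Delta>0. \tag{2.1}$$

By step 2a), $f_k-f_{k+1}\ge\eta_1pred_k(\Delta_k)\ge0$. As $f$ is bounded below,

$$f_k \text{ converges}\qquad\text{and}\qquad pred_k(\Delta_k)\to0. \tag{2.2}$$

The radius rule 2b) enters only through the following lemma.

**Lemma.** *If $\inf_k\Delta_k=0$, there is a sequence of pairs $(k,\delta)$, with $k\to\infty$, $\delta\to0$, and $p_k(\delta)\ne0$, along which*

$$Q=pred_k(\delta)\,/\,\|p_k(\delta)\|^2$$

*is bounded. If in addition $B_k=H_k$ for all $k$ and $\{x_k\}$ converges, then $Q\to0$.*

**Proof of the lemma:** For $0<t\le\Delta_0$, let $m$ be the first index with $\Delta_m<t$. Then $\Delta_m<\Delta_{m-1}$, so step 2b) supplies $k\in\{m-1,m\}$ and $\delta<t/\gamma_1$ with $ared_k(\delta)<\eta_2pred_k(\delta)$. Letting $t$ run through a sequence tending to $0$ gives pairs with $\delta\to0$ and $k\to\infty$.

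Put $s=p_k(\delta)$. By Taylor's theorem, for some $y$ between $x_k$ and $x_k+s$,

$$0\le(1-\eta_2)\,pred_k(\delta)<pred_k(\delta)-ared_k(\delta)=\tfrac12s^T(H(y)-B_k)s .$$

Hence $s\ne0$ and $0\le 2(1-\eta_2)Q\le\|H(y)-B_k\|\le2\beta$. If $B_k=H_k$ and $\{x_k\}$ converges, then $y$ tends to the same limit as $x_k$, so $\|H(y)-B_k\|\to0$. ∎

**Proof of I:** Let $a_k=\|g_k\|$. Since $g$ has Lipschitz constant $\beta$ and $a_{k+1}\ge0$, we have $a_k-a_{k+1}\le\min(\beta\Delta_k,a_k)$. Therefore, with $C=2/(c\eta_1)$,

$$a_k^2-a_{k+1}^2\ \le\ 2a_k(a_k-a_{k+1})\ \le\ 2a_k\min(\beta\Delta_k,a_k)\ \le\ C(f_k-f_{k+1}). \tag{2.3}$$

The first inequality is $(a_k-a_{k+1})^2\ge0$, and the last is (2.1) with step 2a). Thus $a_k^2-Cf_k$ is nondecreasing. Since $f_k$ converges, $a_k$ has a limit in $[0,\infty]$.

Suppose the limit is not $0$, so that $a_k\ge\varepsilon>0$ for all large $k$. For these $k$ and every $\Delta$, (2.1) gives $pred_k(\Delta)\ge c\varepsilon\min(\beta\Delta,\varepsilon)$. By (2.2), $\Delta_k\to0$. Along the pairs of the lemma we then eventually have $Q\ge c\varepsilon\beta/\delta\to\infty$, a contradiction. So $g_k\to0$.

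**Proof of II:** By I, $g(x_*)=0$. Choose $r>0$ and $\mu\in(0,\beta]$ so that $\lambda_1(H(x))\ge\mu$ on the ball $U=\{x:\|x-x_*\|\le r\}$. For $x_k\in U$ we have

$$g_k=A_k(x_k-x_*),\qquad\text{where}\quad A_k=\int_0^1H(x_*+t(x_k-x_*))\,dt\quad\text{and}\quad\lambda_1(A_k)\ge\mu .$$

Also $\|p_k(\Delta)\|\le\|H_k^{-1}g_k\|$, because by Condition #3 either $p_k(\Delta)=-H_k^{-1}g_k$ or $\Delta<\|H_k^{-1}g_k\|$. So for $x_k\in U$ and every $\Delta$,

$$\mu\|x_k-x_*\|\le\|g_k\|\qquad\text{and}\qquad\mu\|p_k(\Delta)\|\le\|g_k\|. \tag{2.4}$$

In particular, $x_k\in U$ implies $\|x_{k+1}-x_*\|\le2\|g_k\|/\mu$. By I, some iterate lies in $U$ at an index from which on $\|g_k\|\le\mu r/2$. By induction all later iterates lie in $U$, and then $x_k\to x_*$ by (2.4).

For these iterates both $\beta\Delta$ and $\|g_k\|$ are at least $\mu\|p_k(\Delta)\|$, so (2.1) gives $pred_k(\Delta)\ge c\mu^2\|p_k(\Delta)\|^2$. This rules out $Q\to0$, and the lemma yields $\inf_k\Delta_k>0$. Since $H_k^{-1}g_k\to0$, Condition #3 shows that $x_{k+1}=x_k-H_k^{-1}g_k$ for all large $k$. For such $k$,

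$$\|x_{k+1}-x_*\|=\|H_k^{-1}(H_k-A_k)(x_k-x_*)\|\le\frac{L}{2\mu}\|x_k-x_*\|^2, \tag{2.5}$$

because $\|H_k-A_k\|\le\int_0^1L(1-t)\|x_k-x_*\|\,dt$.

**Proof of III:** Suppose $\lambda_1(H(x_*))<0$. By continuity and Condition #2, there is $\kappa>0$ such that $pred_k(\Delta)\ge\kappa\Delta^2$ for all large $k$ and every $\Delta$. By (2.2), $\Delta_k\to0$. Along the pairs of the lemma we then eventually have $Q\ge\kappa$, whereas the lemma gives $Q\to0$. This contradiction proves III, and with it the theorem. ∎

## 3. Some Comparisons With Earlier Proofs

We now identify what has been removed from the earlier arguments, and what the new proof does and does not give.

The standard proofs of Part I have two stages. The first shows that the gradient norms cannot stay away from zero. It survives here as the second paragraph of the proof of I. The second stage chooses a threshold and stopping indices and sums the decrease in $f$ over the iterations between them. It then resolves the minimum in Condition #1 along that sum and compares the total step length with the change in the gradient. Inequality (2.3) replaces this entire stage. It works one step at a time because the same minimum, $\min(\beta\Delta_k,\|g_k\|)$, controls both how far the gradient norm can fall and how far $f$ must fall.

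For Part II, the original proof traps the iterates with two nested balls and the infimum of $f$ over the region between them. It then makes a condition number estimate and quotes the local theory of Newton's method. Here there is one ball. The two bounds (2.4) give both the trapping and the lower bound on $pred_k$, and the matrix $A_k$ behind them also gives the rate (2.5).

Part III follows the original reasoning. The saving is that the original builds a separate bound on $|ared/pred-1|$ for each of the three parts. Here one Taylor expansion, inside the lemma, serves all three.

Three further facts can be read off from the proof. First, under the hypotheses of I, the sequence $\|g_k\|^2-Cf_k$ is nondecreasing with limit $-Cf_\infty$, where $f_\infty=\lim f_k$. Hence

$$\|g_k\|^2\le C(f_k-f_\infty)\qquad\text{for every } k,$$

which is the type of estimate reached at the end of the original excursion argument. Second, the Lipschitz condition in II is used only in (2.5). Without it we still have $\|H_k-A_k\|\to0$, so the convergence is q-superlinear. Third, the proof of III does not use the uniform continuity of $H$.

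Finally, (2.3) needs a Lipschitz continuous gradient, which Theorem 2.2 provides through its bound on $H$. The excursion argument can be adapted to gradients that are only uniformly continuous, and we make no claim to simplify that case.
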